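# Stochastic Saddle Avoidance Without Random Initialization: A Hörmander Theorem at Infinite Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saddle avoidance theorems for stochastic gradient methods assume either that the noise excites unstable directions at each saddle or that the initial point has a density. We show that, for analytic finite sums, Hörmander's bracket condition at the initial point alone can replace both. This follows from a general coupling theorem. Although each iterate takes only finitely many values, runs from nearby initial points can be coupled so that their distance tends to zero with probability arbitrarily close to one. The law of the asymptotic behavior is therefore continuous in total variation, and almost sure asymptotic statements transfer from random initialization to every initial point satisfying the bracket condition. The theorem covers runs in a prescribed ball with small step-sizes of order $k^{-p}$, $1/2<p\le1$. As applications, SGD and random reshuffling avoid all strict saddles, including degenerate ones where the noise vanishes, and their limits have densities on manifolds of interpolating minimizers.

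## 1 Introduction

There are two established explanations for why first-order methods do not converge to strict saddles. The first is noise. Since Pemantle [16] and Brandière and Duflo [4], one assumes that the stochastic error has a nonvanishing component in the unstable directions; see also [1, 13, 18]. The conclusion then holds from every initial point. The second is random initialization. The stable set of a saddle is Lebesgue null, so an initial point with a density misses it [10, 14].

Qiu, Ma, Milzarek, and Zhang [17] observed that excitation often fails for finite sums, whose noise has low rank and may vanish at stationary points. They extended the second explanation to stochastic methods, including random reshuffling (RR). In their proof the samples are frozen, and avoidance comes entirely from the initial point. We ask whether the sampling can do that work itself:

*Does a run from one fixed point behave asymptotically like a randomly initialized run?*

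For a diffusion, the answer is classical. If the noise fields and their Lie brackets span the space at the initial point, then the process has a density at positive times [9, 11]. It is randomly initialized from then on. Three obstacles separate this argument from the algorithms.

**Obstacle 1: Discrete sampling.** The law of every iterate has finite support. Closeness to a diffusion cannot exclude that an atom lands exactly on a stable set. Any regularization must take infinitely many steps.

**Obstacle 2: Degenerating noise.** Over infinitely many steps, the run may approach a point where the noise and all its brackets vanish. Interpolation and parameter symmetries produce such degeneracy [17, 21]. The remaining noise can then be smaller than every power of the step-size, and hence smaller than the error of any finite-order expansion.

**Obstacle 3: Sampling without replacement.** Every epoch of RR uses the same samples, so only commutators distinguish one epoch from another. The escape result of Beneventano [3] accordingly needs a second-order condition at the saddle.

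### 1.1 Approach and contributions

We compare two runs and change a few samples of the second one to keep it near the first. The changes are chosen so that the law of the altered sample sequence stays close to the true law. Their total relative entropy is bounded by a tail of $\sum_k\alpha_k^{2-o(1)}$, which is finite when $p>1/2$. Analyticity ensures that such corrections remain possible forever, however degenerate the noise becomes.

- **A transfer principle.** At an initial point satisfying the bracket condition, the asymptotic law is continuous in total variation (Theorems 2.5 and 2.6). No gradient structure, hyperbolicity, or convergence is assumed.
- **Saddle avoidance from a prescribed point.** SGD and RR avoid all strict saddles, with no condition at the saddles (Corollary 4.1). For low-rank approximation, the admissible initial points are exactly the matrices of full column rank (Example 4.2).
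- **Densities for the limit.** On a nondegenerate manifold of interpolating minimizers, the law of the limit is absolutely continuous (Corollary 5.1).

| Results | Condition on the noise | Initial point | Covers RR |
|---|---|---|---|
| [1, 4, 13, 16, 18] | excitation at each saddle | arbitrary | no |
| [17] | no excitation | random, with a density | yes |
| This paper (analytic losses) | brackets span at the initial point | deterministic | yes |

Asymptotic couplings with a small change of law come from the ergodic theory of stochastic PDEs [7, 8], where Gaussian noise is shifted continuously. Our rule for changing samples is a discrete analogue of Malliavin's choice of shift [11]. We also use backward error analysis [2, 6] and the rescaled coordinates of Nagel, Stein, and Wainger [15]; see also [19]. Lie algebras of model gradients were used in [12, 20] to describe conservation laws and invariant manifolds of gradient flows.

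### 1.2 Notation and organization

For vector fields, $[X,Y]={\rm D}Y\,X-{\rm D}X\,Y$, and $\Phi^*X={\rm D}\Phi^{-1}(X\circ\Phi)$ is the pullback. Positive constants $c,C$ may change between occurrences.

Section 2 states the main results, and Section 3 proves the coupling theorem. Sections 4 and 5 contain the applications. Two technical lemmas are proved in the appendices.

## 2 Framework and theory

### 2.1 Stochastic recursion

Fix a closed ball $K\subset\mathbb R^d$. We study
$$z^{k+1}=T_{\xi^k}(z^k,\alpha_k),\qquad T_\xi(z,\alpha):=z-\alpha G(z,\alpha;\xi),\tag{1}$$
with step-sizes
$$\alpha_k=\alpha_0(1+\lambda\alpha_0k)^{-p},\qquad \lambda>0,\quad \tfrac12<p\le1.\tag{2}$$

**Assumption 2.1.** The seeds $\xi^k$ are independent and uniform on a finite set $\Xi$. Each $G(\cdot,\cdot;\xi)$ is continuous, and is real analytic near $K\times\{0\}$.

The mean field is $F:=\mathbb E_\xi G(\cdot,0;\xi)$.

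**Definition 2.2 (Bracket condition).** A *switching field* is a vector field $Y$ near $K$ such that $T_\xi-T_{\xi'}=\alpha^jY+O(\alpha^{j+1})$ for some $\xi,\xi'\in\Xi$ and $j\ge1$. Let $\mathcal L$ be the smallest Lie algebra that contains all switching fields and satisfies $[F,\mathcal L]\subset\mathcal L$. Set
$$\mathcal H:=\{z\in K:\ \{Y(z):Y\in\mathcal L\}=\mathbb R^d\}.$$

Membership in $\mathcal H$ is certified by finitely many derivatives at one point. If $\mathcal H\neq\emptyset$, then $K\setminus\mathcal H$ is a proper analytic subset that does not depend on the step-sizes.

### 2.2 Examples

Let $f=\frac1n\sum_{i=1}^nf_i$ with analytic components.

**Example 2.3 (SGD).** The seed is a mini-batch of fixed size less than $n$, and $G$ is its average gradient. The switching fields span the differences $\nabla f_i-\nabla f_j$. Thus $\mathcal L$ is spanned by these differences and all iterated brackets of the $\nabla f_i$. Definition 2.2 is then the usual parabolic Hörmander condition.

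**Example 2.4 (RR).** The seed is a permutation, and $T_\xi$ is one epoch with inner step-size $\alpha/n$. Exchanging the first two entries $i,j$ changes the epoch map by $\pm(\alpha/n)^2[\nabla f_i,\nabla f_j]+O(\alpha^3)$. Hence $\mathcal L$ contains all $[\nabla f_i,\nabla f_j]$, and $F=\nabla f$.

### 2.3 Main results

**Theorem 2.5 (Asymptotic coupling).** *Let Assumption 2.1 hold, fix $p$ and $\lambda$, and let $z^0\in\mathcal H$. There is $\bar\alpha>0$ such that the following holds whenever $0<\alpha_0\le\bar\alpha$. For every $\varepsilon>0$ and every $\tilde z^0$ sufficiently close to $z^0$, the runs of (1) from $z^0$ and $\tilde z^0$ can be coupled so that*
$$\mathbb P\big(z^k\in K\text{ for all }k,\ \text{ and }\ \|z^k-\tilde z^k\|\not\to0\big)\le\varepsilon.$$
*The threshold $\bar\alpha$ is uniform for $(z^0,\lambda)$ in compact subsets of $\mathcal H\times(0,\infty)$.*

Call a Borel set $\mathcal A$ of sequences in $\mathbb R^d$ *asymptotic* if it is invariant under adding a sequence that tends to zero. Statements about the limit or the accumulation points define such sets. Let $\mathbb P_z$ be the law of the run from $z$, and let $\mathcal K$ be the event that the run stays in $K$.

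**Theorem 2.6 (Transfer principle).** *Let $z^0$ and $\alpha_0$ be as in Theorem 2.5.*

1. *If $\mathcal A$ is asymptotic and $\mathbb P_z(\mathcal A)=0$ for almost every $z$ near $z^0$, then $\mathbb P_{z^0}(\mathcal A\cap\mathcal K)=0$.*
2. *If $\mathbb P_{z^0}(\mathcal K)=1$, then $\sup_{\mathcal A}|\mathbb P_z(\mathcal A)-\mathbb P_{z^0}(\mathcal A)|\to0$ as $z\to z^0$, where the supremum is over all asymptotic sets.*

*Proof.* For $z$ close enough to $z^0$, Theorem 2.5 gives $\mathbb P_{z^0}(\mathcal A\cap\mathcal K)\le\mathbb P_z(\mathcal A)+\varepsilon$ for all asymptotic $\mathcal A$. Choosing $z$ with $\mathbb P_z(\mathcal A)=0$ proves the first claim. Applying the inequality also to complements proves the second. ∎

**Remark 2.7 (Analyticity is needed).** Take $\Xi=\{\pm1\}^2$ and $G((x,y);\xi)=(x+\xi_1\psi(x),\xi_2\psi(x))$. Here $\psi$ is smooth, $0\le\psi\le\frac14$, $\psi(1)>0$, and $\psi=0$ on $(-\infty,\frac12]$. The noise has full rank at $(1,y)$, but it stops after a bounded number of steps. The limit is $(0,y+Y)$, where the law of $Y$ has finite support and does not depend on $y$. Nearby values of $y$ thus give mutually singular limits, and Theorem 2.6 fails.

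**Remark 2.8 (The schedule $a(k+1)^{-p}$).** If $\frac12<p<1$ and $z^0$ is interior to $K$, both theorems also hold for $\alpha_k=a(k+1)^{-p}$ with $a$ small. Let $k_1$ be the first index with $(k_1+1)\alpha_{k_1}\ge1/\lambda$. Then $\sum_{k<k_1}\alpha_k\le1/((1-p)\lambda)$, so for large $\lambda$ the iterates up to $k_1$ lie in a fixed compact subset of $\mathcal H$. From $k_1$ on, the schedule has the form (2) with parameter in $[\lambda/2,\lambda]$. Apply Theorem 2.5 at the finitely many values of $z^{k_1}$.

## 3 Proof of Theorem 2.5

The proof has four steps.

*Step 1 (Finite generation).* We interpolate the sample maps by flows, with error $e^{-c/\alpha}$, and generate all their brackets by finitely many fields.

*Step 2 (Persistence).* These fields may degenerate along the run, but their span remains much thicker than $e^{-c/\alpha_k}$.

*Step 3 (Rescaling).* In adapted coordinates, the degeneracy is only polynomial in $\alpha_k$. A block of samples then acts, to sufficient accuracy, through a fixed nilpotent group.

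*Step 4 (Coupling).* We couple random words in that group and iterate over blocks.

### 3.1 Modified vector fields

Extend the iteration counter to a real variable $\tau$, and put
$$\kappa:=1+\lambda\alpha_0\tau,\qquad\alpha:=\alpha_0\kappa^{-p},\qquad\gamma:=\lambda\kappa^{p-1}\in(0,\lambda].$$
A function of $(z,\gamma,\alpha)$ thereby becomes a function of $(z,\tau)$, and
$$\partial_\tau=\gamma\alpha\big((p-1)\gamma\,\partial_\gamma-p\alpha\,\partial_\alpha\big).\tag{3}$$

A smooth function of $(z,\gamma,\alpha)$, defined for small $\alpha>0$, is *regular* if it and each of its derivatives are bounded. It is *negligible* if it and each of its derivatives are $O(e^{-c/\alpha})$. A field is *vertical* if it has no $\partial_\tau$ component. A field is *spanned* by a finite family if it is a combination of that family with regular coefficients, plus a negligible field.

**Lemma 3.1 (Frames).** *There exist*

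- *fields $V_\xi=\partial_\tau+\alpha U_\xi$, with $U_\xi$ vertical and regular near $K\times[0,\lambda]$;*
- *an integer $q\ge1$ and a finite set $\mathcal Z$ of differences and iterated brackets of the $V_\xi$;*
- *a finite open cover of $K\times[0,\lambda]$, each member carrying a frame $\mathbf X=(X_1,\dots,X_m)$ of regular vertical fields,*

*all independent of $\alpha_0$, with these properties.*

*(a) For $z$ near $K$, the time-one flow of $V_\xi$ maps $(z,k)$ to $(T_\xi(z,\alpha_k)+O(e^{-c/\alpha_k}),\,k+1)$.*

*(b) The fields $[X_i,X_j]$, $\alpha^{-1}[V_\xi,X_i]$, $\alpha^{-1}(V_\xi-V_{\xi'})$, and all $Z\in\mathcal Z$ are spanned by $\mathbf X$.*

*(c) Each $\alpha^qX_i$ is spanned by $\mathcal Z$.*

*(d) The matrix $\mathbf X(z,\gamma,0^+)$ has rank $d$ whenever $z\in\mathcal H$.*

The columns of a frame need not be independent. The proof is in Appendix A.

### 3.2 Persistence of the bracket condition

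Let $h$ be the $d$-th singular value of the matrix with columns $Z\in\mathcal Z$, and let $h_{\mathbf X}$ be that of $\mathbf X$. By (b) and (c),
$$h_{\mathbf X}\ge ch-Ce^{-c/\alpha},\qquad h\ge c\alpha^qh_{\mathbf X}-Ce^{-c/\alpha}.\tag{4}$$
Set $t_k:=\sum_{j<k}\alpha_j$. Comparison with an integral gives $t_k\le\alpha_0+2\lambda^{-1}\kappa(k)^{1/2}$. Hence, for small $\alpha_0$,
$$\alpha_k(1+t_k)\log\frac1{\alpha_k}\le C\alpha_0\log\frac1{\alpha_0}\cdot\kappa(k)^{1/2-p}\big(1+\log\kappa(k)\big).\tag{5}$$
Since $p>1/2$, the left side tends to zero as $k\to\infty$. It also tends to zero uniformly in $k$ as $\alpha_0\to0$.

**Lemma 3.2 (Persistence).** *There are $C_1,\bar\alpha>0$ such that, for $\alpha_0\le\bar\alpha$, every run from $z^0$ that stays in $K$ through time $k$ satisfies*
$$h(z^k,k)\ge H_k:=\alpha_k^{C_1(1+t_k)}.$$

*Proof.* Let $E_\theta$ be the flow of $V_\xi$. By (b),
$$\tfrac{\rm d}{{\rm d}\theta}E_\theta^*\mathbf X=E_\theta^*[V_\xi,\mathbf X]=(E_\theta^*\mathbf X)\,O(\alpha)+O(e^{-c/\alpha}).$$
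On vertical vectors, ${\rm D}E_1=I+O(\alpha)$. Together with (a), this gives
$$h_{\mathbf X}(z^{k+1},k+1)\ge(1-C\alpha_k)h_{\mathbf X}(z^k,k)-Ce^{-c/\alpha_k}.\tag{6}$$

Choose $r_0>0$ so that every ball of radius $2r_0$ centered in $K\times[0,\lambda]$ lies in the domain of a frame. Select such a frame at the current point, and keep it until $(z^k,\gamma(k))$ has moved by $r_0$. Each step has length $O(\alpha_k)$, so the number $\nu_k$ of frame changes through time $k$ is at most $Ct_k$.

By (d), the initial value of $h_{\mathbf X}$ is at least some $c_0>0$. We claim that the selected frame satisfies
$$h_{\mathbf X}(z^k,k)\ge c_0e^{-C't_k}\alpha_k^{(q+1)\nu_k}.$$
By (5), for small $\alpha_0$ the additive errors in (4) and (6) are at most $\alpha_k^{q+2}$ times the right side. A step therefore costs a factor no smaller than $e^{-C'\alpha_k}$, and a frame change a factor no smaller than $\alpha_k^{q+1}$. The claim follows by induction, and (4) completes the proof. ∎

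This is the last restriction on $\alpha_0$. It is uniform on compact sets of $(z^0,\lambda)$, because we may use the frames for the largest $\lambda$ and choose $c_0$ by compactness.

Fix $\alpha_0\le\bar\alpha$ from now on. By (5), for every $c>0$ and every $j$,
$$e^{-c/\alpha_k}/H_k=O(\alpha_k^j)\qquad(k\to\infty).\tag{7}$$

### 3.3 Rescaled coordinates

**Lemma 3.3 (Coordinates).** *Let $k$ be large, and let $z\in K$ satisfy $h(z,k)\ge H_k$. There is a local diffeomorphism $\Phi$ from a ball $B_\rho(0)\subset\mathbb R^{d+1}$ into $(z,\tau)$-space, with $\Phi(0)=(z,k)$, such that:*

*(i) $\|\Phi^*V_\xi\|_{C^r}\le C_r\alpha_k$ for every $r$;*

*(ii) at every point, the matrix with columns $\Phi^*V_\xi$ and $\Phi^*Z$, $Z\in\mathcal Z$, has $(d+1)$-th singular value at least $c\alpha_k^q$;*

*(iii) $\|{\rm D}\Phi^{-1}\|\le C/H_k$.*

*The radius and the constants do not depend on $k$ or $z$.*

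*Proof.* Use the time coordinate $s=\alpha_k(\tau-k)$, and let $o$ be the base point. By (3), regular functions have bounded derivatives in $(z,s)$ on a fixed neighborhood of $o$.

Choose a frame there and a seed $\xi_0$, and set $\mathbf Y:=(V_{\xi_0}/\alpha_k,\mathbf X)$. By (b), brackets of columns of $\mathbf Y$ are combinations of its columns, with coefficients bounded in every $C^r$, up to negligible errors. The matrix $\mathbf Y(o)$ is block triangular. By (4) and (7), its $(d+1)$-th singular value is at least $cH_k$.

Choose $d+1$ columns $\mathbf Y_J$ that maximize $|\det\mathbf Y_J(o)|$. By Cramer's rule, the entries of $\mathbf Y_J(o)^{-1}\mathbf Y(o)$ lie in $[-1,1]$. In particular, $\|\mathbf Y_J(o)^{-1}\|\le C/H_k$. Let $E_u$ be the time-one flow of $\mathbf Y_Ju$, and define
$$\Phi(u):=E_u(o),\qquad P(u):=\mathbf Y_J(o)^{-1}(E_u^*\mathbf Y)(o).$$

As in Lemma 3.2, $\theta\mapsto P(\theta u)$ solves a linear differential equation. Its initial value is bounded, and its coefficients have bounded derivatives in $u$. So does its forcing term, by (7). Thus $P$ is bounded in every $C^r$.

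Variation of constants gives
$${\rm D}\Phi(u)={\rm D}E_u(o)\,\mathbf Y_J(o)\,\bar P(u),\qquad\bar P(u):=\int_0^1P_J(\theta u)\,{\rm d}\theta.$$
Since $P_J(0)=I$, both $P_J$ and $\bar P$ are close to $I$ on a ball of fixed radius. On this ball, ${\rm D}\Phi^{-1}$ and its derivatives are $O(1/H_k)$, which proves (iii).

Moreover, $\Phi^*\mathbf Y=\bar P^{-1}P$ is bounded in every $C^r$, and its $(d+1)$-th singular value is at least $1/2$. By (7), negligible fields pull back to fields smaller than every power of $\alpha_k$. Now (i) follows from Lemma 3.1(b), and (ii) from Lemma 3.1(c). ∎

### 3.4 Coupling random words

Let $\mathfrak n$ be the free nilpotent Lie algebra of step $N$ on letters $\mathsf x_\xi$, $\xi\in\Xi$. For a word $w\in\Xi^L$, put $g(w):=e^{\mathsf x_{w_1}}\cdots e^{\mathsf x_{w_L}}$. Define
$$\mathsf y:=\mathbb E_\xi\mathsf x_\xi,\qquad\mathsf y_\xi:=\mathsf x_\xi-\mathsf y.$$
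The ideal $\mathfrak n_0$ generated by the $\mathsf y_\xi$ consists of the elements whose degree-one coefficients sum to zero. Let $\delta_L$ be the automorphism with
$$\delta_L\mathsf y=\mathsf y/L,\qquad\delta_L\mathsf y_\xi=\mathsf y_\xi/\sqrt L.$$
Fix an inner product for which the eigenspaces of these dilations are orthogonal.

**Lemma 3.4 (Word coupling).** *Fix $N$ and $0<\beta<1/8$, and let $L$ be large. For every $v\in\mathfrak n_0$ with $\|\delta_Lv\|\le L^{-1/2+\beta}$, there are random words $w,w'\in\Xi^L$ such that:*

1. *$w$ is uniform, and the density of $w'$ with respect to the uniform law differs from $1$ by at most $L^{-1/2+3\beta}$;*
2. *with probability at least $1-1/L$, the element $v':=\log\big(g(w)^{-1}e^vg(w')\big)\in\mathfrak n_0$ satisfies*
$$\|\delta_Lv'\|\le L^{-1/2+7\beta/8}.\tag{8}$$

The proof is in Appendix B.

Fix $\beta\in(0,1/8)$ with $p(2-8\beta)>1$. Fix $N$ at least as large as the lengths of the brackets in $\mathcal Z$, and such that $\beta(N+1)\ge2q+3$. A block starting at time $k$ will have length
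$$L(k):=\lceil\alpha_k^{\beta-1}\rceil.$$
Then $L(k)\alpha_k\to0$, so (3) gives $\alpha_{k+L(k)}/\alpha_k\to1$.

Regard $v\in\mathfrak n$ as a Lie polynomial of degree at most $N$, and substitute $V_\xi$ for $\mathsf x_\xi$. Write $o\cdot e^v$ for the time-one flow of the resulting field from $o$. This field is vertical exactly when $v\in\mathfrak n_0$. We call $\tilde z$ *$k$-close* to $z$ if, with $L=L(k)$,
$$(\tilde z,k)=(z,k)\cdot e^{v_1}\cdot e^{v_2},\qquad v_i\in\mathfrak n_0,\quad\|\delta_Lv_i\|\le\tfrac13L^{-1/2+\beta}.\tag{9}$$
For large $k$, the element $v:=\log(e^{v_1}e^{v_2})$ then satisfies the hypothesis of Lemma 3.4.

**Lemma 3.5 (One block).** *Let $k$ be large, and let $z\in K$ satisfy $h(z,k)\ge H_k$. Then all points in some neighborhood of $z$ are $k$-close to $z$. Moreover, suppose (9) holds and $w,w'$ satisfy (8). Run (1) for $L$ steps from $z$ with seeds $w$, and from $\tilde z$ with seeds $w'$. Then the second endpoint is $(k+L)$-close to the first, and the runs stay within distance $C\alpha_k^\beta$.*

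*Proof.* The first claim follows from the open mapping theorem, because $\mathcal Z$ spans the vertical space at $(z,k)$.

Write $\alpha=\alpha_k$ and work in the coordinates of Lemma 3.3. Each step of (1) is a flow of some $V_\xi$, followed by a jump of size $O(e^{-c/\alpha})$. By (iii) and (7), the jump lifts through $\Phi$ to a path shorter than any fixed power of $\alpha$. By (i), both runs and the flows in (9) therefore lift to the ball of radius $CL\alpha$. Let $u_+$ and $\tilde u_+$ be the lifted endpoints.

Call an element of $\mathfrak n$ *$L$-bounded* if its degree-$j$ part is $O(L^j)$ for each $j$. The elements $v_1,v_2,v'$ are $L$-bounded. So is the logarithm of any product of their exponentials and $O(L)$ factors $e^{\mathsf x_\xi}$, as one sees by expanding the product. For $L$-bounded $a,b$,
$$u\cdot e^a\cdot e^b=u\cdot e^{\log(e^ae^b)}+O\big((L\alpha)^{N+1}\big).\tag{10}$$
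Indeed, by (i), the degree-$j$ fields are $(L\alpha)^j$ times fields bounded in every $C^r$. Treating $L\alpha$ as a parameter, both sides have the same Taylor polynomial of degree $N$, by the Baker–Campbell–Hausdorff formula.

Apply (10) $O(L)$ times and use $g(w)e^{v'}=e^vg(w')$. The flows amplify errors by at most $e^{CL\alpha}$, so
$$\tilde u_+=u_+\cdot e^{v'}+O\big(L(L\alpha)^{N+1}\big)=u_+\cdot e^{v'}+O(\alpha^{2q+2}).$$

The map $v''\mapsto u_+\cdot e^{v'}\cdot e^{v''}$ has bounded second derivatives. By (ii), its derivative at zero has a right inverse of norm $O(\alpha^{-q})$. The contraction mapping principle gives $v''=O(\alpha^{q+2})$ with
$$\tilde u_+=u_+\cdot e^{v'}\cdot e^{v''}.$$
Apply $\Phi$ to this identity. Both endpoints have time $k+L$, so $v''\in\mathfrak n_0$. Since $L\le L(k+L)\le2L$, both $v'$ and $v''$ satisfy the bound in (9) for the next block.

Finally, all displacements in $z$ during the block and in (9) are $O(L\alpha)=O(\alpha^\beta)$. ∎

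### 3.5 Completion of the proof

For a starting index $k_0$, put $L_j:=L(k_j)$ and $k_{j+1}:=k_j+L_j$. Then
$$S:=\sum_jL_j^{-1+6\beta}=\sum_jL_j\cdot L_j^{-2+6\beta}\le C\sum_{k\ge k_0}\alpha_k^{2-8\beta}.$$
Choose $k_0$ so large that the preceding lemmas apply and $S+\sqrt S\le\varepsilon$.

Use the same seeds for both runs before time $k_0$. There are finitely many such seed sequences. By continuity and Lemmas 3.2 and 3.5, if $\tilde z^0$ is close enough to $z^0$, then $\tilde z^{k_0}$ is $k_0$-close to $z^{k_0}$ whenever the first run has stayed in $K$.

In each later block, draw the two words by Lemma 3.4, provided the first run has stayed in $K$ and (8) has not yet failed. Otherwise give both runs the same fresh uniform word. Lemmas 3.2 and 3.5 show that this construction is well defined. The probability that (8) ever fails is at most $\sum_jL_j^{-1}\le S$. If it never fails and the first run stays in $K$, then $\|z^k-\tilde z^k\|\to0$.

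The first seed sequence has the correct law. Given the past of both sequences, the $j$-th word of the second has density within $L_j^{-1/2+3\beta}$ of $1$. Averaging gives the same bound conditionally on its own past. By the chain rule, the relative entropy of the second sequence with respect to the correct law is at most $S$.

By Pinsker's inequality and maximal coupling, we can replace the second sequence by one with the correct law, changing it with probability at most $\sqrt S$. This proves Theorem 2.5. ∎

## 4 Application I: Avoidance of strict saddles

Let $\mathcal X^*:=\{x:\nabla f(x)=0,\ \lambda_{\min}(\nabla^2f(x))<0\}$. We use the following result of [17, Corollaries 4.8 and 5.3].

*Let the $f_i$ have $\mathsf L$-Lipschitz gradients and locally Lipschitz Hessians. Suppose $\alpha_k\le1/(4\mathsf L)$, $\sum_k\alpha_k=\infty$, and $\sum_k(\sum_{j>k}\alpha_j^2)^{r/2}<\infty$ for some $r>2$. If the initial point has a density, then SGD and RR converge to a point of $\mathcal X^*$ with probability zero.*

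**Corollary 4.1.** *Let the $f_i$ be analytic. Run SGD or RR with step-sizes (2) from any $z^0\in\mathcal H$. For all sufficiently small $\alpha_0$,*
$$\mathbb P\big(z^k\in K\text{ for all }k,\ \text{ and }\ {\lim}_k\,z^k\in\mathcal X^*\big)=0.$$
*If $\langle\nabla f_i(x),x\rangle>0$ for all $i$ and all large $\|x\|$, the restriction to runs in $K$ can be dropped.*

*Proof.* Multiply the $f_i$ by a smooth compactly supported function that equals one near $K$. For small $\alpha_0$, this changes neither the runs that stay in $K$ nor the saddles in $K$. The quoted result applies to the modified functions with $r>2/(2p-1)$. The event $\{\lim_kz^k\in\mathcal X^*\}$ is asymptotic, so Theorem 2.6 gives the first claim.

Under the last hypothesis, $\langle\nabla f_i(x),x\rangle$ has a positive lower bound on $\{R/2\le\|x\|\le R\}$ for large $R$. All sufficiently short gradient steps then preserve the ball of radius $R$, which we take as $K$. ∎

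The saddles may be degenerate or non-isolated, and every sample gradient may vanish at them. Some condition on $z^0$ is necessary: if all $f_i$ coincide, the method is deterministic and converges to a saddle from its stable set.

**Example 4.2 (Low-rank approximation).** Let $f_i(U)=\frac14\|UU^\top-A_i\|_F^2$ on $\mathbb R^{m\times r}$, $r\le m$. Assume that the symmetric matrices $A_i-A_1$ span all symmetric matrices. This holds for almost all data $A_i=a_ia_i^\top$ when $n>m(m+1)/2$. Here $\nabla f_i(U)=UU^\top U-A_iU$. We claim that, for both methods, the bracket condition holds exactly at the matrices of full column rank.

For SGD, $\mathcal L$ contains the fields $U\mapsto DU$ with $D$ symmetric. Their brackets give $U\mapsto\Omega U$ for all skew-symmetric $\Omega$. Together these span $\mathbb R^{m\times r}$ when $U$ has rank $r$.

For RR, the span of the $[\nabla f_i,\nabla f_j]$ contains $[DU,D'U]$ and $[\nabla f_1,DU]$ for all symmetric $D,D'$. Since $[UU^\top U,DU]=-2UU^\top DU$, it contains all fields $\Omega U$ and $UU^\top DU$. Let $U$ have rank $r$. A matrix orthogonal to all $\Omega U$ has the form $US$ with $S$ symmetric. Orthogonality to all $UU^\top DU$ then gives $U^\top US+SU^\top U=0$, so $S=0$.

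Conversely, if $Uc=0$ with $c\ne0$, all fields are tangent to the subspace $\{U:Uc=0\}$, and the iterates never leave it.

Every non-optimal stationary point is a strict saddle. To see this, rotate $U$ on the right so that its columns are orthogonal, with squared norms $\mu_j$. The nonzero columns are eigenvectors of $\frac1n\sum_iA_i$ with eigenvalues $\mu_j$. If $U$ is not optimal, there is a unit eigenvector $b$ orthogonal to the columns whose eigenvalue $\mu$ exceeds some $\mu_j$. The curvature in the direction $be_j^\top$ is $\mu_j-\mu<0$.

Thus, from every full-rank initial matrix and for small $\alpha_0$, both methods almost surely avoid all non-optimal stationary points. This includes $U=0$, where the noise and all brackets vanish.

## 5 Application II: The law of the limit under interpolation

Let $\Gamma$ be a smooth embedded submanifold on which every $\nabla f_i$ vanishes. Assume that $\nabla^2f$ is positive definite on its normal spaces.

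**Corollary 5.1.** *In the setting of Corollary 4.1, for small $\alpha_0$ and every Borel set $\mathcal N\subset\Gamma$ of zero surface measure,*
$$\mathbb P\big(z^k\in K\text{ for all }k,\ \text{ and }\ {\lim}_k\,z^k\in\mathcal N\big)=0.$$

*Proof.* We may assume $\mathcal N\subset K$. Cut off the $f_i$ as before, so that all steps are diffeomorphisms. By Theorem 2.6 and Fubini's theorem, it suffices to show that, for almost every seed sequence, the initial points with limit in $\mathcal N$ form a null set.

Almost surely, $\sum_k\alpha_k(\mathbf 1_{\xi^k=\xi}-|\Xi|^{-1})$ converges for every $\xi$. Fix such a sequence and a point $\bar x\in\Gamma\cap K$. Let $\Psi_j$ be the composition of the steps with $j\le t_k<j+1$. These maps fix $\Gamma$ pointwise near $\bar x$ and have uniformly bounded first and second derivatives. Summation by parts gives ${\rm D}\Psi_j(\bar x)\to e^{-\nabla^2f(\bar x)}$.

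Take coordinates $(a,b)$, orthonormal at $\bar x$, with $\Gamma=\{b=0\}$. Near $\bar x$ and for large $j$,
$${\rm D}\Psi_j=\begin{pmatrix}I+O(\|b\|)&O(1)\\O(\|b\|)&B_j\end{pmatrix},\qquad\|B_j\|\le\theta<1.$$
Orbits starting at a large time in a small fixed neighborhood of $\bar x$ therefore converge, and their $b$-coordinates decay geometrically.

In the norm $\|a\|+C\|b\|$ with $C$ large, these Jacobians have norm $1+O(\|b\|)$, so their products are bounded. The lower block rows of the products then decay geometrically, and the upper block rows converge uniformly. Hence the limit map is $C^1$, with $a$-derivative $I+O(\|b\|)$. It is a submersion onto $\Gamma$, so the preimage of $\mathcal N$ is null.

Pull this set back to time zero, and take the union over starting times and a countable cover of $\Gamma\cap K$. ∎

**Example 5.2.** Apply SGD to $f_1=\frac12x^2$ and $f_2=\frac12(y+xz)^2$ on $\mathbb R^3$. Here $\Gamma$ is the $z$-axis. Repeated brackets with $\nabla f_1=x\partial_x$ separate the following parts of $\nabla f_2$:
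$$yz\,\partial_x,\qquad xz\,\partial_y+xy\,\partial_z,\qquad x^2z\,\partial_z.$$
These fields lie in $\mathcal L$ and span $\mathbb R^3$ when $xyz\ne0$. Corollary 5.1 applies from every such point, although the noise takes two values and vanishes on $\Gamma$.

## 6 Conclusion

For analytic finite sums, the bracket condition at the initial point lets discrete sampling take the place of random initialization in every asymptotic statement. Saddle avoidance and absolute continuity of the limit are two consequences.

The threshold $\bar\alpha$ depends on the initial point and on $K$, and the proof does not make it explicit. The assumption $p>1/2$ is used twice: to dominate the interpolation error in (7), and to sum the entropy cost. Slower schedules and nonsmooth objectives are not covered.

## Appendix A: Proof of Lemma 3.1

### A.1 Preparatory tools

A formal series $g=\sum_jg_j(z,\gamma)\alpha^j$ is *Gevrey* on a complex neighborhood if its coefficients are holomorphic there and $|g_j|\le C^{j+1}j!$. This class is closed under sums, products, $\partial_\alpha$, and division by $\alpha$ when $g_0=0$. On relatively compact subsets, it is also closed under derivatives in $(z,\gamma)$.

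Let $\chi$ be a smooth cutoff that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For small $c$, define the *realization*
$$[g]:=\sum_jg_j(z,\gamma)\,\alpha^j\chi(j\alpha/c).$$
For $j\le2c/\alpha$, we have $|g_j|\alpha^j\le C(2Cc)^j\le C4^{-j}$. The cutoff affects only terms with $j\ge c/\alpha$, and derivatives add only polynomial factors.

Consequently, $[g]$ is regular, and changing the small constant $c$ changes it negligibly. Realization also commutes with each operation above up to a negligible error. For products, the terms of total order at most $c/\alpha$ agree, and the remaining terms have a geometric bound.

We use two classical results.

**Backward error analysis** ([2]; [6, Theorems IX.7.5 and IX.7.6]). *Let $\Psi_\epsilon(y)$ be jointly holomorphic near $Q\times\{0\}$, with $Q$ compact and $\Psi_0={\rm id}$. The formal field $\sum_{j\ge1}\epsilon^jW_j$ whose time-one flow is $\Psi_\epsilon$ is Gevrey near $Q$. For small $c>0$, the time-one flow of its truncation at order $\lfloor c/\epsilon\rfloor$ differs from $\Psi_\epsilon$ by $O(e^{-c'/\epsilon})$ near $Q$.*

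**Cartan's division theorem** ([5, Section II.D]). *Let $Y_1,\dots,Y_m$ be holomorphic vector-valued germs at a point. There are arbitrarily small compact neighborhoods $\Delta$ with the following property. Every $Y$ holomorphic near $\Delta$ whose germ lies in the module generated by the $Y_i$ can be written as $Y=\sum_ig_iY_i$, with $g_i$ holomorphic near $\Delta$ and $\sup_\Delta|g_i|\le C_\Delta\sup_\Delta\|Y\|$.*

### A.2 Construction of the frames

**Step 1: Interpolation.** One iteration acts on $(z,\gamma,\alpha)$ by the analytic map
$$\widehat T_\xi(z,\gamma,\alpha)=\big(T_\xi(z,\alpha),\ \gamma(1+\gamma\alpha)^{p-1},\ \alpha(1+\gamma\alpha)^{-p}\big).$$
On formal series, $g\mapsto g\circ\widehat T_\xi-g$ raises the order in $\alpha$. The logarithmic series therefore defines a formal field with time-one flow $\widehat T_\xi$. The last two components of $\widehat T_\xi$ are the time-one flow of (3), so this field has the form
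$$\widehat V_\xi=\partial_\tau+\alpha\widehat U_\xi,\qquad\widehat U_\xi=-G(z,0;\xi)+O(\alpha).$$

Substitute $\alpha=\epsilon a$, with $a$ near $1$, and apply backward error analysis in the variables $(z,\gamma,a)$. This shows that $\widehat U_\xi$ is Gevrey near $K\times[0,\lambda]$. It also proves (a) for $U_\xi:=[\widehat U_\xi]$.

**Step 2: A module of formal fields.** Let $\mathfrak z$ be the span of the differences and iterated brackets of the $\widehat V_\xi$. Its elements are vertical, and all are Gevrey on one fixed complex neighborhood.

Fix a point of $K\times[0,\lambda]$. Let $\mathcal R$ be the ring of Gevrey germs there, and define
$$\mathcal M:=\{X\in\mathcal R^d:\ \alpha^jX\in\mathcal R\mathfrak z\text{ for some }j\},$$
where $\mathcal R\mathfrak z$ denotes finite linear combinations.

By the Leibniz rule and (3), $\mathcal M$ is closed under brackets and under $[\widehat V_\xi,\cdot]$. If $X\in\mathcal M$ is divisible by $\alpha$, then $X/\alpha\in\mathcal M$. In particular, $\mathcal M$ contains $\alpha^{-1}[\widehat V_\xi,X]$ and $\alpha^{-1}(\widehat V_\xi-\widehat V_{\xi'})$.

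The constant terms of elements of $\mathcal M$ form a module $\mathcal M^0$ over the Noetherian ring of holomorphic germs. Choose $\widehat X_1,\dots,\widehat X_m\in\mathcal M$ whose constant terms generate $\mathcal M^0$. They can be taken real, because $\mathcal M$ is stable under conjugation.

**Step 3: Division.** We show that every $Y\in\mathcal M$ equals $\sum_ig_i\widehat X_i$ with $g_i\in\mathcal R$. Choose $\Delta$ in Cartan's theorem so that $Y$ and the $\widehat X_i$ are Gevrey near it. Suppose that the coefficients $g_{i,l}$, $l<j$, make the identity hold modulo $\alpha^j$. The remainder divided by $\alpha^j$ belongs to $\mathcal M$. Its constant term
$$Y_j-\sum_i\sum_{l<j}g_{i,l}\widehat X_{i,j-l}$$
therefore belongs to $\mathcal M^0$. Cartan's theorem supplies the next coefficients $g_{i,j}$.

With $\mu_j:=\max_i\sup_\Delta|g_{i,j}|$, we obtain
$$\mu_j\le C^{j+1}j!+\sum_{l<j}\mu_l\,C^{j-l+1}(j-l)!.$$
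Since $l!(j-l)!\le j!$, induction gives $\mu_j\le C_2^{j+1}j!$ for large $C_2$. Thus the $g_i$ are Gevrey. A single $\Delta$ works for all $Y\in\mathfrak z$.

**Step 4: Conclusion.** Step 3 and the definition of $\mathcal M$ give the formal versions of (b) and (c) near each point. Pass to a finite subcover, and let $\mathcal Z$ and $q$ serve all its members. Taking realizations and real parts of the coefficients proves (b) and (c).

It remains to prove (d). If $T_\xi-T_{\xi'}=\alpha^jY+O(\alpha^{j+1})$, the logarithmic series gives the same expansion for $\widehat V_\xi-\widehat V_{\xi'}$. So $\mathcal M^0$ contains the switching fields, and it is closed under brackets. If $X\in\mathcal M$ has a constant term $Y$ independent of $\gamma$, then $\mathbb E_\xi\,\alpha^{-1}[\widehat V_\xi,X]$ has constant term $-[F,Y]$. Hence $\mathcal L\subset\mathcal M^0$.

By Cartan's theorem, each element of $\mathcal L$ is a combination of the constant terms of the $\widehat X_i$ throughout $\Delta$. This proves (d). ∎

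## Appendix B: Proof of Lemma 3.4

Apply $\delta_L$ to all quantities. Thus $\|v\|\le L^{-1/2+\beta}$, the letters become $a_\xi:=\mathsf y/L+\mathsf y_\xi/\sqrt L$, and we set $g_l(w):=e^{a_{w_1}}\cdots e^{a_{w_l}}$. We view the group inside the tensor algebra truncated at degree $N$. The symbol $\Lambda$ denotes a fixed power of $\log L$, which may increase between occurrences.

For $1\le l\le L$, define
$$b_{l,\xi}(w):={\rm Ad}(g_{l-1}(w))\,\mathsf y_\xi\in\mathfrak n_0,\qquad\mathcal C(w):=\frac1L\sum_l\mathbb E_\xi\,b_{l,\xi}b_{l,\xi}^\top.$$
The vector $b_{l,\xi}$ depends only on the letters before position $l$, and $\mathbb E_\xi b_{l,\xi}=0$.

**Step 1: Typical words.** We show that a set $\mathcal G$ of words, of probability at least $1-L^{-2}$, satisfies
$$\max_l\|g_l\|\le\Lambda,\qquad\mathcal C\succeq\Lambda^{-1}I\quad\text{on }\mathfrak n_0.\tag{11}$$

We have $g_l-g_{l-1}=g_{l-1}(\mathsf y_{w_l}/\sqrt L+O(1/L))$. The degree-$j$ part of this increment involves only lower-degree parts of $g_{l-1}$. Apply Azuma's inequality inductively in $j$, stopping when a lower-degree bound fails. Outside an event of probability $Ce^{-c\log^2L}$, the degree-$j$ parts are at most $(\log L)^j$ for all $j$ and $l$. This proves the first bound, which also gives $\|{\rm Ad}(g_l)^{\pm1}\|\le\Lambda$.

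For the second bound, we first consider the mean. Put
$$A_\xi:={\rm ad}\,\mathsf y_\xi,\qquad A:={\rm ad}\,\mathsf y+\tfrac12\mathbb E_\xi A_\xi^2.$$
Expanding one step shows that $\mathbb E\,\mathcal C\to\int_0^1Q(t)\,{\rm d}t$ as $L\to\infty$, where
$$\dot Q=AQ+QA^\top+\mathbb E_\xi A_\xi QA_\xi^\top,\qquad Q(0)=\mathbb E_\xi\mathsf y_\xi\mathsf y_\xi^\top.$$
Iterated variation of constants expresses $Q$ as a sum of positive semidefinite terms. A vector in the kernel of $\int_0^1Q$ is therefore orthogonal to every
$$e^{s_0A}A_{\xi_1}e^{s_1A}\cdots A_{\xi_j}e^{s_jA}\mathsf y_\xi$$
with small $s_i\ge0$. Differentiating in the $s_i$ shows that it is orthogonal to the smallest subspace containing the $\mathsf y_\xi$ and invariant under $A$ and all $A_\xi$. That subspace is $\mathfrak n_0$. Hence $\mathbb E\,\mathcal C\succeq cI$ for large $L$.

Also, $\mathbb E\|{\rm Ad}(g_l)\|_F^4\le C(1+C/L)^l\le C$, because the increments of order $L^{-1/2}$ are centered. The Paley–Zygmund inequality gives, for each fixed $\ell\in\mathfrak n_0$,
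$$\mathbb P\big(\ell^\top\mathcal C\ell\ge c\|\ell\|^2\big)\ge c.\tag{12}$$

Now take $J=\lceil\log^2L\rceil$ consecutive subwords of length $L'=\lfloor L/J\rfloor$. A subword starting after position $l$ contributes $B\mathcal C'B^\top$ to $\mathcal C$. Here $B={\rm Ad}(g_l)\delta_{L/L'}$ is determined by the past, and $\mathcal C'$ is an independent copy of the matrix for length $L'$.

Fix a unit vector $\ell$ and apply (12) conditionally to $B^\top\ell$. With probability at least $1-(1-c)^J$, some subword contributes at least $c\|B^\top\ell\|^2$. Under the first bound in (11), this is at least $\Lambda^{-1}$, and $\|\mathcal C\|\le\Lambda$. A union bound over a net of polylogarithmic size proves (11).

**Step 2: Changing letters.** Let $w^{l,\xi}$ be $w$ with its $l$-th letter replaced by $\xi$. This replacement multiplies each $g_j$, $j\ge l$, on the left by
$$g_{l-1}e^{a_\xi}e^{-a_{w_l}}g_{l-1}^{-1}=\exp\Big(\frac{b_{l,\xi}-b_{l,w_l}}{\sqrt L}+O(\Lambda/L)\Big).\tag{13}$$
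It therefore changes $g_j$ and $\mathcal C$ by $O(\Lambda/\sqrt L)$. Set $R:=L^{1/2-\beta}$. Since $R\Lambda/\sqrt L\to0$ for every fixed power $\Lambda$, induction shows that (11) persists within Hamming distance $3R$ of $\mathcal G$.

In that neighborhood we also have
$$\Big\|\frac1L\sum_lb_{l,w_l}\Big\|\le\frac{\Lambda}{\sqrt L}.\tag{14}$$
To see this, let $\pi_s$ be the automorphism that fixes $\mathsf y$ and multiplies each $\mathsf y_\xi$ by $s$. Then
$$\frac{\rm d}{{\rm d}s}\Big|_{s=1}\pi_s(g_L)\,g_L^{-1}=\frac1{\sqrt L}\sum_lb_{l,w_l}+O(\Lambda).$$
The left side is a fixed polynomial in $g_L$, so it is $O(\Lambda)$.

**Step 3: A tilted resampling chain.** Put $M:=\lceil L^{3\beta/2}\rceil$. Let $\chi(w)$ equal $1$ within distance $R$ of $\mathcal G$, equal $0$ beyond distance $2R$, and be linear in the distance in between. Define
$$\vartheta(w):=-\chi(w)\,\frac{\sqrt L}{M}\,\mathcal C(w)^{-1}v,$$
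with $\vartheta=0$ where $\chi=0$. Then $\|\vartheta\|\le\Lambda L^{-\beta/2}$, and one replacement changes $\vartheta$ by at most $\Lambda/R$.

A *move* chooses $l$ uniformly and replaces $w_l$ by $\xi$ with probability
$$|\Xi|^{-1}\big(1+\langle\vartheta(w),b_{l,\xi}(w)\rangle\big).$$
For large $L$ these numbers are positive, and they sum to one. Draw $w$ uniformly, and let $w'$ be the result of $M$ moves.

Since $b_{l,\xi}$ does not depend on the $l$-th letter, the density after one move, evaluated at a word $\omega$, is
$$1+\frac1L\sum_l\big\langle\mathbb E_\xi\vartheta(\omega^{l,\xi}),\,b_{l,\omega_l}(\omega)\big\rangle.$$
This equals $1$ beyond distance $2R+1$ of $\mathcal G$. Elsewhere, replacing $\vartheta(\omega^{l,\xi})$ by $\vartheta(\omega)$ and using (14) shows that it is $1+O(\Lambda/R)$.

By positivity of the transition kernel, the density after $M$ moves lies between $(1-\Lambda/R)^M$ and $(1+\Lambda/R)^M$. It is therefore $1+O(\Lambda L^{-1/2+5\beta/2})$. This proves the first assertion.

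**Step 4: The displacement.** Suppose $w\in\mathcal G$. Since $M\le R$, we have $\chi=1$ throughout the chain. The $i$-th move multiplies $g_L$ on the left by $e^{\Delta_i}$, with $\|\Delta_i\|\le\Lambda/\sqrt L$. By (13) and (14), the conditional mean of $\Delta_i$ is
$$\frac{\mathcal C\vartheta}{\sqrt L}+O(\Lambda/L)=-\frac vM+O(\Lambda/L).$$
Azuma's inequality gives $\|v+\sum_i\Delta_i\|\le\Lambda\sqrt{M/L}$ with probability at least $1-L^{-2}$. On this event, the Baker–Campbell–Hausdorff formula yields
$$\big\|\log\big(e^vg_L(w')g_L(w)^{-1}\big)\big\|\le\Lambda\sqrt{M/L}+\Lambda M^2/L\le\Lambda L^{-1/2+3\beta/4}.$$
Conjugation by $g_L(w)^{-1}$ costs another factor $\Lambda$ and gives (8). The total failure probability is at most $2L^{-2}$. ∎
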